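# Online Controller Selection from Costs Alone: Optimal Regret via Reversible Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online controller selection in smooth, contractive, time-varying systems with convex surrogate costs. A learner that sees derivatives and moves in a continuous parameter set is known to attain time-averaged regret $O(T^{-1/2})$. One that sees only costs and switches within a finite pool attains $O(T^{-1/3})$. We show that the continuous set alone, without derivatives, yields a third rate, $T^{-2/5}$. Our algorithm, Ramp-based Adaptive Policy Selection (RAPS), visits candidate controllers along slow, time-symmetric paths at random times, so that the first-order cost of switching cancels in expectation. Against a pool of fixed size it has regret $O(T^{-2/5})$, and we prove a matching lower bound. The same exponent is attainable against an entire convex parameter set. This also improves the exponent for bandit linear control with smooth convex costs.

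## 1 INTRODUCTION

In online controller selection, a learner runs a system $x_{t+1}=g_t(x_t,u_t)$ along one trajectory. At each step it picks a parameter $\theta_t$, applies $u_t=\mathrm{ALG}(x_t,\varphi_t,\theta_t)$ in the context $\varphi_t$, and pays $f_t(x_t,u_t)$. It competes with the best fixed parameter in hindsight.

Lin et al. [15] give two algorithms for closed loops that forget their state exponentially fast. GAPS uses derivatives and a convex parameter set, and has time-averaged regret $O(T^{-1/2})$. BAPS uses observed costs and a finite pool, and has regret $O(T^{-1/3})$, which they conjecture reflects a parallel with bandits with switching costs. They compare the two on the problem of choosing the horizon of Model Predictive Control (MPC). There, the pool used by BAPS lies inside the convex set used by GAPS.

GAPS has two advantages in that comparison: it sees derivatives, and it can move gradually between controllers. The first requires a model, while the second does not. This suggests the following question:

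**How much does a learner that sees only costs gain from being able to move gradually between controllers?**

One might expect no gain. Contractive perturbation charges a parameter path in proportion to its length, and a path is no shorter when traveled slowly. However, the first-order part of this charge changes sign with the direction of travel. An oblivious environment cannot exploit it if it cannot tell whether the learner is going out or coming back.

**Contributions.** First, we turn this observation into an efficient algorithm, RAPS (Algorithm 1). Against $k$ controllers, its regret is $O((k\log k/T)^{2/5})$ whenever $k\log k\le T/\log^5T$ (Theorem 3.1).

Second, we attain $(d\log T)^{O(1)}T^{-2/5}$ against a whole convex set in $\mathbb R^d$ (Theorem 4.1). This requires a convex bandit learner whose action distribution changes slowly. We prove that one exists, but do not give an efficient implementation.

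Third, we prove a lower bound of $\Omega((k/T)^{2/5})$, even for known linear dynamics and convex costs (Theorem 5.1). Up to logarithmic factors, the resulting picture is as follows.

| Feedback | Parameters the learner may use | Regret | Source |
|---|---|---|---|
| Costs | Pool only | $T^{-1/3}$ | [15], [8]; Remark 5.1 |
| Costs | Convex set | $T^{-2/5}$ | This paper |
| Derivatives | Convex set | $T^{-1/2}$ | [15] |

**Related Work.** For finite pools with cost feedback, the closest results are BAPS [15] and its extension to destabilizing candidates [14]. Both batch a bandit algorithm as in [2] and obtain $T^{-1/3}$. Recent work on finite pools [16, 22] assumes that entire cost functions are revealed.

For linear systems with bandit convex costs, the rate $\tilde O(T^{-1/4})$ is known in general [6, 10], and Cassel and Koren [6] obtain $\tilde O(T^{-1/3})$ for smooth costs. The rate $\tilde O(T^{-1/2})$ is available under additional curvature assumptions such as strong convexity [19, 20, 21]. We assume neither curvature nor linear dynamics.

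Suggala et al. [19] also state a cumulative lower bound of $\tilde\Omega(T^{2/3})$ for bandit convex optimization with memory and smooth quadratic losses. Read as a statement about bounded oblivious losses with fixed dimension, memory and smoothness, that bound is incompatible with Theorem 4.1 (see Example 2.2). We have not audited its proof. Our lower bound gives cumulative regret $T^{3/5}$ for a quadratic movement cost.

Several of our tools are borrowed. Randomly scheduled measurements come from [9, 7, 6], correlated sampling from [11], and implicit exploration from [12]. Section 4 builds on the information-theoretic analysis of bandits [17, 4, 5] and its dualization [13]. The fact that a slow transition dissipates in inverse proportion to its duration is classical in thermodynamics [18]. The new ingredients are the cancellation for adversarially time-varying systems and the slowly changing convex bandit learner.

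**Notation.** We write $[r:s]$ for an integer interval, $\|\cdot\|$ for the Euclidean norm, and $v^\pm=\max(\pm v,0)$. The set of distributions on a finite set $Z$ is $\Delta(Z)$, and $\ell(p)=\sum_zp(z)\ell(z)$.

## 2 PRELIMINARIES

### 2.1 Policy Class and Performance Metrics

The parameter set $\Theta\subset\mathbb R^d$ is convex and compact, with diameter at most $D$. The dynamics, costs and contexts are oblivious. We denote the closed-loop maps by
$$G_t(x,\theta)=g_t(x,\mathrm{ALG}(x,\varphi_t,\theta)),\qquad H_t(x,\theta)=f_t(x,\mathrm{ALG}(x,\varphi_t,\theta)).$$
Let $c_t(\theta_{0:t})=H_t(x_t,\theta_t)$ be the stage cost under a parameter sequence. The *surrogate cost* is $F_t(\theta)=c_t(\theta,\dots,\theta)$. Our algorithms choose $\theta_t\in\Theta$ using only past values of $c_t$. Their time-averaged policy regret against $Z\subseteq\Theta$ is
$$R_Z(T)=\frac1T\Big(\sum_{t=0}^{T-1}c_t(\theta_{0:t})-\min_{z\in Z}\sum_{t=0}^{T-1}F_t(z)\Big).$$

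### 2.2 Contractive Perturbation

We use the hypotheses of GAPS in closed-loop form, together with bounded costs as for BAPS.

**Assumption 2.1.** There is an open convex set $\mathcal X$, containing all reachable states, such that:

1. *(Strong contractive perturbation.)* Two trajectories that start at $x,x'\in\mathcal X$ at time $r$ and use the same parameter sequence are within $C_0\rho^{t-r}\|x-x'\|$ at each time $t\ge r$, where $\rho\in[1/2,1)$.
2. On $\mathcal X\times\Theta$, the derivatives of $G_t$ and $H_t$ are bounded by $L$ and are $L$-Lipschitz.
3. Each $c_t$ takes values in $[0,1]$, and each $F_t$ is convex.

Throughout, $\kappa$ denotes a polynomial in $C_0,L,D,(1-\rho)^{-1}$ that may change between occurrences, and $O(\cdot)$ hides such factors. The next lemma refines the perturbation bounds of [15] by retaining the sign of the first-order term. It is proved in Appendix A.

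**Lemma 2.1.** Any two parameter sequences satisfy
$$|c_t(\theta_{0:t})-c_t(\theta'_{0:t})|\le\kappa\sum_{s=0}^t\rho^s\|\theta_{t-s}-\theta'_{t-s}\|.\tag{1}$$
Moreover, there are maps $A_{t,s}:\Theta\to\mathbb R^d$ with $\|A_{t,s}\|\le\kappa\rho^s$ such that
$$\Big|c_t(\theta_{0:t})-F_t(\theta_t)-\sum_{s=1}^t\langle A_{t,s}(\theta_t),\theta_{t-s}-\theta_t\rangle\Big|\le\kappa\sum_{s=1}^ts\rho^s\|\theta_{t-s}-\theta_t\|^2.\tag{2}$$

### 2.3 Motivating Examples

**Example 2.1 (MPC horizon selection).** MPC with confidence coefficients satisfies Assumption 2.1 after the costs are scaled [15, Example 2.2 and Appendix C]. With the Riccati terminal cost, horizons correspond to the confidence vectors $(1,\dots,1,0,\dots,0)$ [15, Section 5.3]. Moving gradually between two horizons means fading predictions in or out.

**Example 2.2 (Losses with memory).** Let $u_t=\theta_t$, and let the state store a fixed number of past parameters. Assumption 2.1 then covers bounded smooth losses with finite memory that are convex on constant sequences.

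## 3 CONTROLLER SELECTION FROM A FINITE POOL

We describe the algorithm in Section 3.1, state its guarantee in Section 3.2, and analyze it in Section 3.3.

### 3.1 Ramp-based Adaptive Policy Selection (RAPS)

RAPS maintains a distribution on a finite set $Z\subseteq\Theta$ and rests at its mean. At random times it makes an excursion to a sampled controller, reads one cost, and returns. Excursions have the even profile
$$\chi(j)=\min\{1,\,2(1-|j|/b)^+\},$$
where $b$ is the batch size. Batch $n$ is the interval $[nb:(n+1)b-1]$, and $N=\lfloor T/b\rfloor$.

Targets are drawn by correlated sampling. A seed $\omega$ is an i.i.d. sequence of uniform pairs $(z,v)\in Z\times[0,1]$, and $X(p,\omega)$ is the first $z$ with $v\le p(z)$. Then $X(p,\omega)\sim p$. Considering the first pair accepted by either $p$ or $p'$ gives
$$\Pr[X(p,\omega)\ne X(p',\omega)]\le\|p-p'\|_1.\tag{3}$$

---
**Algorithm 1** Ramp-based Adaptive Policy Selection (RAPS)

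**Require:** A finite set $Z\subseteq\Theta$, hold time $h=\lceil2\log T/\log(1/\rho)\rceil$, batch size $b\ge2h$, and a base learner that computes $p_n\in\Delta(Z)$ from the reports $O_0,\dots,O_{n-7}$.

1. For each integer $i$, independently draw $\zeta_i\sim\mathrm{Bernoulli}(1/5)$, a center $\tau_i$ uniform in batch $i$, a seed $\omega_i$, and $U_i$ uniform in $[0,1]$.
2. Set $a_i=\zeta_i\prod_{s=1}^4(1-\zeta_{i-s})$. Call batch $i$ *active* if $a_i=1$.
3. **for** $n=0,\dots,N-1$ **do**
   - Let $y_n=\sum_zp_n(z)z$. For $t$ in batch $n$, set
   $$\theta^\circ_t=y_n+\sum_ia_i\,\chi(t-\tau_i)\big(X(p_n,\omega_i)-y_n\big).$$
   - If $t\in[\tau_i-h:\tau_i]$ for an active $i\in[0:N-1]$, play $X_i:=X(p_i,\omega_i)$. Otherwise play $\theta_t^\circ$.
   - Report $O_n=(X_n,Y_n)$ with $Y_n=\mathbf 1\{U_n\le c_{\tau_n}\}$ if $a_n=1$. Otherwise report $O_n=\emptyset$.
4. Play arbitrarily in the remaining steps.
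---

Each batch is active with probability $\alpha=\frac15(\frac45)^4$. Active centers are more than $4b$ apart, so excursions never overlap and $\theta_t\in\Theta$. The delay of seven batches makes $p_n$ independent of the schedule near batch $n$.

### 3.2 Main Result for RAPS

For a pool of size $k$, the base learner is a delayed version of EXP3 [3]:
$$p_n(z)\propto\exp\Big(-\eta\sum_{i=0}^{n-7}\hat\ell_i(z)\Big),\qquad\hat\ell_i(z)=\frac{a_iY_i\mathbf 1\{X_i=z\}}{p_i(z)+\eta},\qquad\eta=\sqrt{\frac{\log k}{kN}}.\tag{4}$$

**Theorem 3.1.** Suppose Assumption 2.1 holds and $|Z|=k\ge2$. With the base learner (4) and $b=\max\{2h,\lceil(T/(k\log k))^{1/5}\rceil\}$, RAPS satisfies
$$\mathbb E[R_Z(T)]=O\bigg(\Big(\frac{k\log k}T\Big)^{2/5}+\Big(\frac{k\log k\,\log T}T\Big)^{1/2}\bigg).$$

Intuitively, learning once per batch costs about $\sqrt{kb/T}$. BAPS balances this against a switching cost of $1/b$ per step. RAPS pays only $1/b^2$.

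### 3.3 Analysis of RAPS

The key step sums the transient at a *fixed* time over all placements of one excursion. It never compares the system at two different times, so the system may vary arbitrarily.

**Lemma 3.2 (Cancellation).** Fix $t$ and $y,z\in\Theta$. Let $\theta^j_r=y+\chi(r-t+j)(z-y)$ be the excursion centered at $t-j$. Then
$$\Big|\sum_{|j|\le2b}\big(c_t(\theta^j_{0:t})-F_t(\theta^j_t)\big)\Big|\le\frac\kappa b.$$

*Proof.* The first differences of $\chi$ are bounded by $2/b$ and have absolute sum $2$. Its second differences have absolute sum at most $8/b$. Telescoping, with Cauchy–Schwarz for the first bound, gives
$$\sum_j(\chi(j-s)-\chi(j))^2\le\frac{4s^2}b,\qquad\sum_j|\chi(j-s)+\chi(j+s)-2\chi(j)|\le\frac{8s^2}b.$$
Apply (2) to each $\theta^j$. The remainders sum to at most $\kappa\sum_ss^3\rho^s/b$. Since $\chi$ is even, $\theta^j_t=\theta^{-j}_t$. The linear terms for $j$ and $-j$ therefore add up to
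$$\sum_s\langle A_{t,s}(\theta_t^j),z-y\rangle\big(\chi(j-s)+\chi(j+s)-2\chi(j)\big).$$
Their sum over $j$ is at most $\kappa\sum_ss^2\rho^s/b$ in absolute value. □

Let $\ell_n$ be the average of $F_t$ over batch $n$. The *base game* is the process obtained by replacing $Y_n$ with $\mathbf 1\{U_n\le F_{\tau_n}(X_n)\}$. In this game, an active round reveals $X_n\sim p_n$ and $Y_n\sim\mathrm{Bernoulli}(\ell_n(X_n))$, both drawn with fresh randomness. Define its regret and movement by
$$\mathrm{Reg}=\max_{z\in Z}\mathbb E\sum_n\big(\ell_n(p_n)-\ell_n(z)\big),\qquad\mathrm{Mov}=\mathbb E\sum_{n\ge1}\|p_n-p_{n-1}\|_1.$$

**Theorem 3.3 (Reduction).** For any base learner,
$$T\,\mathbb E[R_Z(T)]\le b\,\mathrm{Reg}+\kappa\big(T/b^2+h\,\mathrm{Mov}+b\big).$$

*Proof.* We compare the actual run with three successively simpler ones.

*Ideal reports.* Run RAPS with the reports of the base game, using the same random variables. The hold and (1) give $|c_{\tau_n}-F_{\tau_n}(X_n)|\le\kappa\rho^h$ in each active batch. Also, $U_n$ is independent of the trajectory up to $\tau_n$. So the ideal and actual runs differ with probability at most $\kappa N\rho^h$, and their expected total costs differ by at most $\kappa$. We work with the ideal run from now on.

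*Removing the holds.* During the hold for batch $i$ we have $\chi=1$, so $\theta^\circ_t$ is either $X(p_{i-1},\omega_i)$ or $X(p_i,\omega_i)$. By (3), $\mathbb E\sum_t\|\theta_t-\theta^\circ_t\|\le hD\,\mathrm{Mov}$. By (1), replacing $\theta$ with $\theta^\circ$ changes the expected total cost by at most $\kappa h\,\mathrm{Mov}$.

*Freezing the distribution.* Fix $t$ in batch $n$, and define for $r\le t$
$$\tilde\theta_r=y_n+\sum_{i:\,|\tau_i-t|\le2b}a_i\,\chi(r-\tau_i)\big(X(p_n,\omega_i)-y_n\big).$$
The sum has at most one active term and involves only $|i-n|\le2$. The corresponding variables $(a_i,\tau_i,\omega_i)$ use randomness with index at least $n-6$. They are therefore independent of $(p_{n-1},p_n)$.

For $r$ in batch $n$ we have $\tilde\theta_r=\theta_r^\circ$. For $r\ge t-b$ in batch $n-1$, (3) gives $\mathbb E\|\tilde\theta_r-\theta^\circ_r\|\le D\,\mathbb E\|p_n-p_{n-1}\|_1$. Hence, with $p_{-1}:=p_0$, (1) yields
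$$\mathbb E|c_t(\theta^\circ_{0:t})-c_t(\tilde\theta_{0:t})|\le\kappa\big(\rho^{t-nb}\,\mathbb E\|p_n-p_{n-1}\|_1+\rho^b\big).$$
These errors sum over $t$ to at most $\kappa(\mathrm{Mov}+T/b^2)$.

Now condition on $p_n$. Each time within $2b$ of $t$ is an active center with the same probability $\alpha/b$, and its target then has law $p_n$. If there is no such center, $\tilde\theta$ is constant and its cost equals the surrogate cost. Lemma 3.2, followed by convexity of $F_t$, gives
$$\mathbb E[c_t(\tilde\theta_{0:t})\mid p_n]\le\mathbb E[F_t(\tilde\theta_t)\mid p_n]+\frac\kappa{b^2}\le\sum_zp_n(z)F_t(z)+\frac\kappa{b^2}.$$
Summing over $t$ and adding $b$ for the leftover steps completes the proof. □

**Lemma 3.4.** The learner (4) has $\mathrm{Reg}=O(\sqrt{Nk\log k})$ and $\mathrm{Mov}\le2\eta N$.

We defer this standard calculation to Appendix B.

*Proof of Theorem 3.1.* The claim is trivial if $b>T$ or $k\log k>T$. Otherwise, since $h\le b$, Theorem 3.3 and Lemma 3.4 give $\mathbb E[R_Z(T)]=O(\sqrt{bk\log k/T}+b^{-2})$. It remains to substitute $b$. □

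## 4 CONTROLLER LEARNING WITH CONTINUOUS PARAMETERS

We now compete with all of $\Theta$. Applying Theorem 3.1 to a net would make the exponent depend on $d$. A different base learner avoids this.

**Theorem 4.1.** Under Assumption 2.1, there is a randomized algorithm that observes only the incurred costs and satisfies
$$\mathbb E[R_\Theta(T)]\le\kappa\,(d\log T)^{C}\,T^{-2/5}\qquad(T\ge3),$$
where $C$ is a universal constant.

For example, disturbance feedback controllers [1] on a known linear system, with memory $O(\log T)$, have $d=O(\log T)$. For smooth convex costs, Theorem 4.1 gives $\tilde O(T^{-2/5})$ against this class. The efficient algorithm of [6] gives $\tilde O(T^{-1/3})$.

By (1), we may rescale parameters and costs so that $D\le1$ and every $\ell_n$ belongs to the class $\mathcal F$ of convex, $1$-Lipschitz functions $\Theta\to[0,1]$. Let $N\ge3$, and let $Z\subseteq\Theta$ be a $(1/N)$-net with $\log|Z|\le d\log(3N)$.

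Theorem 3.3 calls for regret about $\sqrt N$ and movement about $N^{3/4}$. Simply updating once every $N^{1/4}$ rounds would limit the movement but spoil the regret. The following result achieves both.

**Theorem 4.2.** For every integer $m\ge1$, there is a base learner such that, for all losses in $\mathcal F$,
$$\mathrm{Reg}\le(d\log N)^{O(1)}\big(\sqrt N+m^2\big),\qquad\mathrm{Mov}\le4N/m.$$

The proof needs an exploration distribution that depends only on a belief about the comparator, and not on the losses. We derive it in Appendix C from a theorem of Bubeck and Eldan [5].

**Lemma 4.3.** There is $\Gamma=(d\log N)^{O(1)}$ with the following property. For every $r\in\Delta(Z)$, some $\nu_r\in\Delta(Z)$ satisfies, for all $\bar\ell\in\mathcal F$ and all families $(\ell^z)_{z\in Z}$ in $\mathcal F$,
$$\bar\ell(\nu_r)-\sum_zr(z)\ell^z(z)\le\sqrt N\sum_{x,z}\nu_r(x)r(z)\big(\ell^z(x)-\bar\ell(x)\big)^2+\frac\Gamma{\sqrt N}.\tag{5}$$

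The idea is to change only a $1/m$ fraction of the action distribution in each round. To compensate, that fraction responds to the latest change of belief magnified $m$ times.

*Proof of Theorem 4.2.* First suppose that the losses and a comparator $z^*\in Z$ are drawn from a known, finitely supported prior. Let $\mathcal H_n=\sigma(O_0,\dots,O_{n-7})$, and let $q_n$ be the law of $z^*$ given $\mathcal H_n$. On histories of probability zero, keep $q_n=q_{n-1}$. Put
$$\bar\ell_n=\mathbb E[\ell_n\mid\mathcal H_n],\qquad\ell_n^z=\mathbb E[\ell_n\mid\mathcal H_n,z^*=z],\qquad V_n(x)=\sum_zq_n(z)\big(\ell^z_n(x)-\bar\ell_n(x)\big)^2,$$
with $\ell_n^z=\bar\ell_n$ if $q_n(z)=0$. Both $\bar\ell_n$ and $\ell_n^z$ lie in $\mathcal F$.

*The learner.* Split the rounds into epochs of length $m$. In the epoch starting at $n_0$, write $q=q_{n_0}$. For its later rounds $s$, define
$$v_s=q+m(q_s-q_{s-1}),\qquad r_s=v_s^+/\|v_s^+\|_1.$$
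The entries of $v_s$ sum to one, so $r_s\le v_s^+$. The learner plays
$$p_n=\frac1m\sum_{s=n_0+1}^n\nu_{r_s}+\Big(1-\frac{n-n_0}m\Big)\nu_q.\tag{6}$$
It moves by at most $2/m$ per round within an epoch and by at most $2$ between epochs. Its movement is thus at most $4N/m$ on every history. Moreover, averaging the $v_s$ and $q$ with the weights in (6) gives exactly $q_n$.

*One component.* Fix $r\in\Delta(Z)$ and let $\lambda_z=\min\{1,4q_n(z)/r(z)\}$, with $\lambda_z=1$ if $r(z)=0$. Apply (5) to $\bar\ell_n$ and the family $(1-\lambda_z)\bar\ell_n+\lambda_z\ell^z_n\in\mathcal F$. Since $r\lambda^2\le4q_n$ and $r(1-\lambda)=(r-4q_n)^+$,
$$\bar\ell_n(\nu_r)-\sum_zr(z)\ell^z_n(z)\le4\sqrt N\,V_n(\nu_r)+\frac\Gamma{\sqrt N}+\|(r-4q_n)^+\|_1.\tag{7}$$

*The extrapolation error.* Define, coordinatewise,
$$\delta_s=|\sqrt{q_s}-\sqrt{q_{s-1}}|,\qquad\bar\delta=\sum_s\delta_s,\qquad w_s=(m|q_s-q_{s-1}|-q)^+,$$
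where sums run over the rounds $s>n_0$ of the epoch. Let $E=\sum_s\|\delta_s\|^2$, so that $\|\bar\delta\|^2\le mE$. We have
$$m|q_s-q_{s-1}|\le2m\delta_s(\sqrt q+\bar\delta)\le q+m^2\delta_s^2+2m\delta_s\bar\delta.$$
Therefore $\frac1m\sum_s\|w_s\|_1\le mE+2\|\bar\delta\|^2\le3mE$.

Next, $q\le2q_n+2\bar\delta^2$ and $r_s\le2q+w_s$. So the last term of (7) is at most $4mE+\|w_s\|_1$ for $r=r_s$, and at most $4mE$ for $r=q$. Finally, $r_s\le v_s+v_s^-\le v_s+w_s$. Replacing $r_s$ by $v_s$ in the sum on the left of (7) thus costs at most $\|w_s\|_1$.

Averaging with the weights in (6), we obtain
$$\bar\ell_n(p_n)-\sum_zq_n(z)\ell_n^z(z)\le4\sqrt N\,V_n(p_n)+\frac\Gamma{\sqrt N}+10mE.\tag{8}$$
The left side is the conditional expected regret of round $n$.

*Information bounds.* Given $\mathcal H_n$, the pair $(a_n,X_n)$ is independent of the losses and of $z^*$. Writing $I$ for mutual information and $\mathrm{Ent}$ for entropy, Pinsker's inequality gives
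$$2\alpha\,\mathbb E V_n(p_n)\le I(z^*;O_n\mid\mathcal H_n)\le\mathrm{Ent}(z^*\mid\mathcal H_n)-\mathrm{Ent}(z^*\mid\mathcal H_{n+7}).$$
The right side sums to at most $7\log|Z|$. Also, $\|\delta_s\|^2\le\mathrm{KL}(q_s\|q_{s-1})$, so the expected sum of $E$ over all epochs is at most $\log|Z|$. Summing (8), the Bayesian regret is at most
$$\Big(\frac{14}\alpha\log|Z|+\Gamma\Big)\sqrt N+10m^2\log|Z|.\tag{9}$$

*Removing the prior.* Consider deterministic learners whose movement is at most $4N/m$ on every history. Perturbing every loss value by at most $\epsilon$ changes any learner's expected regret by at most $4N^2\epsilon$, by coupling the reports. At an additive cost of $1$, we may therefore restrict to finitely many pairs $(\ell_{0:N-1},z^*)$. Each prior on these pairs admits such a learner with regret at most (9). By the minimax theorem, a single mixture of such learners comes within $1$ of (9) for every pair. The mixture retains the movement bound. □

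*Proof of Theorem 4.1.* Take $b=m=\lceil T^{1/5}\rceil$. If $b<2h$ or $N<3$, then $T\le\kappa$ and the claim is trivial. Otherwise, the net costs $T/N=O(b)$, and Theorems 3.3 and 4.2 give
$$T\,\mathbb E[R_\Theta(T)]\le\kappa(d\log T)^{O(1)}\big(\sqrt{bT}+b^3+T/b^2\big).$$
Each of the three terms is $O(T^{3/5})$. □

## 5 A MATCHING LOWER BOUND

Let $\Theta$ be the probability simplex in $\mathbb R^k$ and $Z$ its set of vertices. Consider the known system $u_t=\theta_t$, $x_{t+1}=u_t$, $x_0=0$. It is contractive with $C_0=1$ and any $\rho$.

**Theorem 5.1.** Let $2\le k\le T$. For every randomized learner that plays in $\Theta$ and observes states and incurred costs, there are oblivious convex costs for this system such that
$$\mathbb E[R_Z(T)]\ge c\,(k/T)^{2/5}.$$
Assumption 2.1 holds for these costs, and $L$ and $c>0$ are universal constants.

Since $R_\Theta\ge R_Z$, the exponent in Theorem 4.1 is optimal already when $\Theta$ is a segment. As in [8], we hide a small gap in correlated noise. Here, a single correlation time suffices.

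*Proof.* Set $\epsilon=(k/T)^{2/5}/2000$ and $\beta=\sqrt\epsilon$. Let $\xi_t$ be a stationary Gaussian autoregression with unit variance and coefficient $1-\beta$. Its innovations have variance at least $\beta$. Draw $J$ uniformly from $[1:k]$, let $S(y)=1/(1+e^{-y})$, and define
$$4f_t(x,u)=\mathbf 1\{t\ge1\}\|u-x\|^2+S\big(\xi_t-\epsilon u(J)\big)+\epsilon^2\|u\|^2.$$
Since $|S''|\le1$, the last two terms have a convex sum, and Assumption 2.1 follows. With $M=\sum_{t\ge1}\|\theta_t-\theta_{t-1}\|^2$, comparison with vertex $J$ gives
$$4T\,R_Z(T)\ge M+\sum_t\big[S(\xi_t-\epsilon\theta_t(J))-S(\xi_t-\epsilon)\big]-\epsilon^2T.\tag{10}$$
Every bracket is nonnegative.

Fix the learner's random seed, and let it observe $o_t=\xi_t-\epsilon\theta_t(J)$, which determines the cost. Define a *truncated* learner that copies it until a step would take $M$ above $\epsilon T$, and stays put from then on.

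Let $P_j$ be the law of the truncated learner's observations when $J=j$, and let $P_0$ be their law when $o_t=\xi_t$. Given the past, the means of $o_t$ under $P_j$ and $P_0$ differ by $\epsilon(\theta_t(j)-(1-\beta)\theta_{t-1}(j))$ for $t\ge1$. We also have
$$\|\theta_t-(1-\beta)\theta_{t-1}\|^2\le2\|\theta_t-\theta_{t-1}\|^2+2\beta^2.$$
The chain rule then gives
$$\frac1k\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{\epsilon^2}k\Big(\frac12+\frac{\epsilon T}\beta+\beta T\Big)=\frac{\epsilon^2}{2k}+\frac{2\epsilon^{5/2}T}k\le\frac1{32}.$$

The events $\{\sum_t\theta_t(j)>T/2\}$ are disjoint. By the inequalities of Pinsker and Jensen, the truncated learner has $\sum_t\theta_t(J)>T/2$ with probability at most $1/k+1/8\le5/8$. So with probability at least $3/8$, the original learner has either $M>\epsilon T$ or $\sum_t(1-\theta_t(J))\ge T/2$.

By Markov's inequality, with probability at least $7/8$ there are at most $T/4$ times with $|\xi_t|>3$. Both events hold with probability at least $1/4$. Since $S'\ge1/60$ on $[-4,4]$, the first two terms of (10) then total at least $\epsilon T/240$. Hence
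$$4\,\mathbb E[R_Z(T)]\ge\frac\epsilon{960}-\epsilon^2\ge\frac\epsilon{2000}.$$
After averaging over the seed, some realization of $(J,\xi)$ attains this bound. □

**Remark 5.1 (Leaving the pool is necessary).** On the same system, take $2f_t(x,u)=\langle v_t,u\rangle+\frac12\|u-x\|^2$ with $v_t\in[0,1]^k$. Assumption 2.1 holds, so Theorem 3.1 applies. A learner confined to $Z$, however, faces a $k$-armed bandit with unit switching costs, up to scaling. That problem has time-averaged minimax regret $\tilde\Omega((k/T)^{1/3})$ [8].

## 6 CONCLUSION AND FUTURE DIRECTIONS

For smooth contractive systems with convex surrogate costs, the minimax regret under cost feedback has exponent $2/5$. The switching-cost barrier applies to learners confined to the pool. A learner that can interpolate between controllers pays only a second-order price for exploration.

Several questions remain. Theorem 4.1 rests on minimax arguments, and we do not know a polynomial-time algorithm with the same rate. We have not optimized the dependence on $d$ or $1-\rho$. It would also be useful to extend the guarantees to adaptive regret and to weak contractive perturbation.

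## A PROOF OF LEMMA 2.1

Change the parameters one at a time. Changing $\theta_r$ to $\theta'_r$ moves $x_{r+1}$ by at most $L\|\theta_r-\theta'_r\|$, so contraction gives
$$\|x_t-x'_t\|\le C_0L\sum_{r<t}\rho^{t-1-r}\|\theta_r-\theta'_r\|.\tag{11}$$
Since $H_t$ is Lipschitz, (1) follows.

For (2), let $\hat x_r$ be the trajectory of the constant parameter $\theta_t$. Put $e_r=x_r-\hat x_r$ and $\delta_r=\theta_r-\theta_t$. By (11) and Cauchy–Schwarz,
$$\|e_r\|^2\le\kappa\sum_{i<r}\rho^{r-i}\|\delta_i\|^2.$$
Let $J_r$ and $B_r$ be the partial derivatives of $G_r$ in $x$ and $\theta$ at $(\hat x_r,\theta_t)$. Taylor's theorem gives
$$e_{r+1}=J_re_r+B_r\delta_r+\varepsilon_r,\qquad\|\varepsilon_r\|\le\tfrac L2\big(\|e_r\|^2+\|\delta_r\|^2\big).$$

The product $J_{t-1}\cdots J_{r+1}$ is the derivative of a multi-step map at a point of the open set $\mathcal X$. Its norm is therefore at most $C_0\rho^{t-1-r}$. Unrolling from $e_0=0$,
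$$\Big\|e_t-\sum_{r<t}J_{t-1}\cdots J_{r+1}B_r\delta_r\Big\|\le\kappa\sum_{i<t}(t-i)\rho^{t-i}\|\delta_i\|^2.$$
Finally, $c_t-F_t(\theta_t)$ is within $\frac L2\|e_t\|^2$ of $\langle\nabla_xH_t(\hat x_t,\theta_t),e_t\rangle$. This proves (2) with
$$A_{t,s}(\theta_t)=(J_{t-1}\cdots J_{t-s+1}B_{t-s})^\top\nabla_xH_t(\hat x_t,\theta_t).\qquad\square$$

## B PROOF OF LEMMA 3.4

Let $q_n\propto\exp(-\eta\sum_{0\le i<n}\hat\ell_i)$, so that $p_n=q_{n-6}$. The exponential weights inequality for nonnegative losses gives, for every $z$,
$$\sum_n\big(\langle q_n,\hat\ell_n\rangle-\hat\ell_n(z)\big)\le\frac{\log k}\eta+\frac\eta2\sum_n\langle q_n,\hat\ell_n^2\rangle.$$
Because $\eta\hat\ell_i\le1$, we have $q_n\le e^6p_n$, and hence $\mathbb E\langle q_n,\hat\ell_n^2\rangle\le e^6k$.

Given all earlier reports, each $\hat\ell_n(z)$ has mean at most $1$. Since $q_{n+1}\ge q_n(1-\eta\hat\ell_n)$ coordinatewise,
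$$\mathbb E\|q_{n+1}-q_n\|_1\le2\eta\,\mathbb E\langle q_n,\hat\ell_n\rangle\le2\eta.$$
This proves the movement bound. It also gives $\mathbb E|\langle p_n-q_n,\hat\ell_n\rangle|\le12\eta$.

As $a_n$ is independent of $p_n$,
$$\mathbb E\hat\ell_n(z)\le\alpha\ell_n(z),\qquad\mathbb E\langle p_n,\hat\ell_n\rangle\ge\alpha\big(\mathbb E\ell_n(p_n)-\eta k\big).$$
Combining these bounds yields $\mathrm{Reg}=O(\log k/\eta+\eta kN)$. □

## C PROOF OF LEMMA 4.3

We use Theorem 1 of Bubeck and Eldan [5], with its two polynomial factors merged into one.

> Let $\Theta\subset\mathbb R^d$ be a convex body of diameter at most $1$. Let $\psi:\Theta\to[0,\infty)$ be convex and $1$-Lipschitz, and let $\epsilon\in(0,1]$. There is a probability measure $\mu$ on $\Theta$ such that every convex $1$-Lipschitz $\psi':\Theta\to\mathbb R$ with $\min\psi'<-\epsilon$ satisfies
> $$\mu\big\{x:|\psi(x)-\psi'(x)|>\max(\epsilon,\psi(x))/P\big\}>1/P.$$
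> Here $P=C(d\log(1+d/\epsilon))^{C'}$ for universal constants $C,C'$.

We apply it within the affine hull of $\Theta$. All our uses have $\epsilon\ge1/N$, so we take the value of $P$ for $\epsilon=1/N$.

First fix $\bar\ell$ and $(\ell^z)$, and allow $\nu$ to depend on them. Let $x^*$ minimize $\bar\ell$, and put
$$\Delta_z=(\bar\ell(x^*)-\ell^z(z))^+,\qquad\bar\Delta=\sum_zr(z)\Delta_z.$$
If $\bar\Delta\le2/N$, the point mass at $x^*$ makes the left side of (5) at most $2/N$.

Otherwise, let $K=\lceil\log_2N\rceil$. We have
$$\Delta_z\le\frac1N+\sum_{i=0}^{K-1}\frac{2^i}N\,\mathbf 1\Big\{\Delta_z>\frac{2^i}N\Big\}.$$
So for some $\epsilon=2^i/N$, the mass $w=r\{z:\Delta_z>\epsilon\}$ satisfies $\bar\Delta\le2Kw\epsilon$.

Take $\mu$ from the quoted theorem for $\psi=\bar\ell-\bar\ell(x^*)$ and this $\epsilon$. Let $\nu$ consist of the sub-probability measure $w\epsilon^2\max(\epsilon,\psi)^{-2}\,d\mu$, with the remaining mass placed at $x^*$. The left side of (5) is then at most $w\epsilon+\bar\Delta\le(2K+1)w\epsilon$.

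For each $z$ with $\Delta_z>\epsilon$, the theorem applies to $\psi'=\ell^z-\bar\ell(x^*)$. It follows that
$$\sum_zr(z)\int(\ell^z-\bar\ell)^2\,d\nu\ge\frac{(w\epsilon)^2}{P^3}.$$
By the AM–GM inequality, (5) holds with $\Gamma=(2K+1)^2P^3+2$, a value that also covers the first case. Rounding $\nu$ to the net $Z$ changes the left side by at most $1/N$ and the right side by at most $4/\sqrt N$. We therefore increase $\Gamma$ by $5$.

It remains to remove the dependence of $\nu$ on the functions. The left side of (5) minus its right side is affine in $\nu\in\Delta(Z)$. It is also continuous and jointly concave in the restrictions of $(\bar\ell,(\ell^z))$ to $Z$, which form a compact convex set in finite dimension. By the minimax theorem, a single $\nu_r$ satisfies (5) for all of them. □
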